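# Theoretical Analysis of Starting-Token Removal in Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a causal Transformer without positional encoding can do without its starting token. We work with fixed depth and width, and real weights that may depend on a length bound. If the initial run of identical tokens occupies at most a fraction $1-\delta$ of the input, the starting token can be removed from every Transformer, with arbitrarily small error and an overhead polynomial in $1/\delta$. Using transcendence theory, we prove that such an overhead is necessary. For context-free languages, we give an exact criterion for removing the token on all inputs. In particular, Dyck languages are recognized and generated without it, whereas parity requires it even on non-constant strings.

## 1 Introduction

A causal Transformer without positional encoding can recover positions by attending to a starting token `<bos>`. Hayakawa and Sato (2024) used this mechanism to recognize and generate $\mathrm{Dyck}_k$. They also built a substitute for `<bos>` that works when the first two input tokens differ. With it they recognize $\mathrm{Dyck}_k$ with probability at least $1-1/k$ and generate a subset of it.

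Some restriction is unavoidable, since without `<bos>` all strings $a^m$ have the same output. But this excludes only constant strings, while their condition excludes every string that begins with $aa$. The gap suggests a question:

> On which inputs, and for which languages, is the starting token actually needed?

We give three answers.

1. **Removal.** The token can be removed from any Transformer on inputs where a constant fraction of the string follows the initial run (Theorem 1).
2. **Optimality.** A constant fraction is necessary, already for simulating one fixed 3-layer network. The lower bound is unconditional and allows any constant depth and arbitrary real weights (Theorem 2).
3. **Context-free languages.** Here `<bos>` is needed for exactly two purposes: distinguishing constant strings, and counting the initial run modulo an integer (Theorem 3).

| Result | Computed without `<bos>` | Nonempty inputs covered |
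|---|---|---|
| Bhattamishra et al. (2020) | $\text{Shuffle-Dyck}_k$ recognition | all |
| Hayakawa and Sato (2024) | $\mathrm{Dyck}_k$ recognition and generation | initial run of length $1$ |
| Corollary 2 | $\mathrm{Dyck}_k$ recognition and generation | all |
| Theorem 3 | every context-free language for which this is possible | all |
| Theorems 1 and 2 | the output of any Transformer with `<bos>` | initial run at most $(1-\delta)n$, which is optimal |

*Table 1: Results without a starting token. Here $n$ is the input length.*

## 2 Related Work

Ebrahimi et al. (2020) observed that a starting token helps on Dyck languages. Weiss et al. (2021) and Kazemnejad et al. (2023) used it to compute counts and positions. A recent study (arXiv:2612.41896) finds this mechanism in trained models and leaves models without a fixed first token to future work. The obstruction on constant strings appears in Bhattamishra et al. (2020) and, more generally, in Furuya et al. (2026). The closest earlier results are Proposition 6 and Corollaries 1 and 2 of Hayakawa and Sato (2024).

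Our constructions use several known devices. These are programs in the style of RASP (Weiss et al., 2021), arithmetic by normalization and Taylor expansion, and lookup by quadratic scores (see Yang et al., 2025). Packing several positions into one follows linear speed-up (Hartmanis and Stearns, 1965). Running overlapping simulations follows global rebuilding (Overmars, 1983).

Sälzer et al. (2025) exclude parity for unmasked average-hard attention by treating letter counts as real variables. Lemma 5 applies that idea to softmax through Khovanskii's bound, as Karpinski and Macintyre (1997) did for sigmoidal networks. This does not reach the linear threshold of Theorem 2, for which we use the theorem of Ax (1971). Grigoriev et al. (1995) used differential algebra to count exponentials and logarithms in computations of algebraic functions. Saha et al. (2026) bound the size of circuits with exponential gates that evaluate Transformers on variable inputs. Theorem 2 needs a different kind of bound, because a simulator must only approximate finitely many fixed numbers and may use diverging weights.

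## 3 Preliminaries

### 3.1 Strings and languages

Let $\Sigma$ be a finite alphabet that does not contain `<bos>`. Every $w\in\Sigma^+$ is uniquely $a^m u$, where $m\ge1$ and $u$ does not begin with $a$. We call $a^m$ the *initial run* and $u$ the *tail*, and write $\operatorname{tail}(w)=|u|$.

$\mathrm{Dyck}_k$ consists of the well-nested strings over $k$ types of brackets. Its generation process (Hayakawa and Sato, 2024) has parameters $q,r\in(0,1)$ and a distribution $\pi$ on types. At depth zero, it opens type $\kappa$ with probability $r\pi_\kappa$ and otherwise emits `<eos>`. At positive depth, it opens type $\kappa$ with probability $q\pi_\kappa$ and otherwise closes the last unmatched bracket.

### 3.2 Transformer architecture

We use the architecture of Hayakawa and Sato (2024). Let $\nu(y)=y/\|y\|_2$, with $\nu(0)=0$. Tokens are embedded in $\mathbb R^d$ without positional encoding. Each of the $L\ge1$ layers computes
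$$
h_i=x_i+\frac{\sum_{j\le i}e^{\langle W_Qx_i,W_Kx_j\rangle}W_Vx_j}{\sum_{j\le i}e^{\langle W_Qx_i,W_Kx_j\rangle}},
\qquad
x_i'=h_i+W_2\big[\sqrt d\,\gamma\odot\nu(W_1h_i)+\beta\big]_+ ,
$$
where all matrices are $d\times d$. The output $T(w)$ is an affine function, the *head*, of the final vector at the last position. We call $(L,d)$ the *size* of $T$.

### 3.3 Language recognition and generation

Hayakawa and Sato approximate hardmax attention by choosing large constants, which must grow with the input length. We make this dependence explicit.

**Definition 1 (Realization).** Let $X\subseteq\Sigma^+$. A vector-valued function $F$ on $X$ is *realized without* `<bos>` at size $(L,d)$ if, for all $N$ and $\epsilon>0$, some Transformer $T$ of that size satisfies
$$\|T(w)-F(w)\|<\epsilon\qquad\text{for all }w\in X\text{ with }|w|\le N.$$
It is *realized with* `<bos>` if the same holds for $T(\texttt{<bos>}w)$. If no size is named, we mean some size independent of $N$ and $\epsilon$.

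A language is *recognized* if its indicator on $\Sigma^+$ is realized. Acceptance by sign is equivalent, since one more normalization converts a sign into an indicator. A process is *generated* if $\operatorname{softmax}(T(w))$ approximates its next-token distribution in the same sense, on nonempty prefixes of positive probability. Our impossibility results apply in particular to a single network used at all lengths.

## 4 Theoretical Results

**Theorem 1 (Transformers without starting token, general simulation).** Let $T$ have size $(L,d)$, and let $0<\delta\le1$. On the strings with $\operatorname{tail}(w)\ge\delta|w|$, the function $w\mapsto T(\texttt{<bos>}w)$ is realized without `<bos>` with $O(L/\delta^2)$ layers and width $O(Ld/\delta^2)$. The implied constants are absolute.

*Proof sketch.* The run positions are indistinguishable, but the tail can recover their number. Each tail position then simulates about $1/\delta$ positions of $\texttt{<bos>}w$, until the simulation catches up with the input. Appendix B gives the proof.

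**Theorem 2 (Transformers without starting token, lower bound).** There is a 3-layer Transformer $T^*$ of constant width, with scalar output, that has the following property. Let $a\ne b$ be letters and $1\le s<N$. If $w\mapsto T^*(\texttt{<bos>}w)$ is realized without `<bos>` at size $(L,d)$ on $\{a^mb^s:1\le m\le N-s\}$, then
$$N/s\le125\,L^2d^3 .$$

*Proof sketch.* On inputs of length up to $N$, the network $T^*$ uses order $N^2$ algebraically independent exponentials. A network without `<bos>` evaluates only $O(Ls^2)$ exponentials on $a^mb^s$. Its weights cannot make up the difference, even in a limit. Appendix D gives the proof.

**Corollary 1 (Exact threshold).** Let $|\Sigma|\ge2$, and let $f$ be a nondecreasing function from positive integers to positive integers. Put $X_f=\{w:\operatorname{tail}(w)\ge f(|w|)\}$. Every function on $X_f$ that is realized with `<bos>` is also realized without it if and only if
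$$\liminf_{n\to\infty}f(n)/n>0 .$$

*Proof.* If the limit inferior is positive, then $f(n)\ge\delta n$ for some $\delta>0$ and all $n$, so Theorem 1 applies. Otherwise, apply Theorem 2 with $s=f(N)$ and $N/s$ arbitrarily large. The strings in that theorem lie in $X_f$ because $f$ is nondecreasing. ∎

The same threshold governs next-token distributions. Give $T^*$ the logits $(T^*,0,\dots,0)$. Approximating this distribution forces a difference of two logits to approximate $T^*$.

For particular functions, short tails can be handled too.

**Proposition 1 (Functions that stabilize).** Let $F$ be realized on $\Sigma^+$ with `<bos>` at size $(L,d)$. Suppose that for some integer $K\ge1$,
$$F(a^mu)=F(a^{m+1}u)\qquad\text{for all }a\in\Sigma,\ u\in\Sigma^*,\ m\ge\max(1,K|u|).$$
Then $F$ is realized without `<bos>` with $O(K^2L)$ layers and width $O(K^2Ld)$.

*Proof sketch.* We shorten the run to $O(|u|)$ tokens before simulating. A causal network does not know $|u|$ in advance, so it starts a new simulation whenever the tail doubles in length. Appendix B gives the proof.

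**Theorem 3 (Transformers without starting token, context-free recognition).** Let $\mathcal L$ be a Boolean combination of context-free languages. Then $\mathcal L$ is recognized without `<bos>` if and only if it is recognized with `<bos>` and, for every letter $a$:

1. $\mathcal L$ contains all of $a^+$ or none of it;
2. for every string $u$, membership of $a^mu$ in $\mathcal L$ is eventually constant in $m$.

*Proof sketch.* Without `<bos>`, the run length enters the computation as one real variable, in which the output cannot oscillate indefinitely. Conversely, a pumping argument turns conditions 1 and 2 into the hypothesis of Proposition 1.

**Corollary 2 (Dyck and parity).** $\mathrm{Dyck}_k$ is recognized and generated without `<bos>`, at a size independent of $k$. Parity is recognized with `<bos>`. It is not recognized without `<bos>`, even if constant inputs are excluded.

**Proposition 2.** The language $\{a^mb^s:m,s\ge1,\ m\text{ even},\ m\le e^{e^s}\}$ satisfies conditions 1 and 2 and is recognized with `<bos>`, but not without it. Hence the criterion of Theorem 3 does not extend to all languages.

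Appendix C proves the last three statements.

## 5 Discussion

The starting token is usually explained as an anchor for positions. By Lemma 2, every position after the initial run can compute its own index without that anchor. What `<bos>` adds is workspace: it makes the $m$ run positions different, so that they can carry out $m$ different computations. Theorems 1 and 2 show that the tail can take over this work exactly when its length is at least a constant fraction of $m$.

Hayakawa and Sato (2024) saw little difference between models trained on Dyck languages with and without `<bos>`. Corollary 2 is consistent with that finding, and it covers the inputs that their construction leaves out.

## 6 Conclusion

The starting token is dispensable for all Transformers precisely when the tail has linear length. For context-free recognition, it matters only for constant strings and for periodic dependence on the initial run.

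### Limitations

The constructions use real arithmetic and weights that depend on $N$ and $\epsilon$. They make no claim about learning or length generalization. Theorem 2 concerns arbitrarily accurate outputs, and one weight of $T^*$ must avoid a countable set. We do not prove a linear threshold for accept/reject decisions on arbitrary languages.

## References

- Ax (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Aschenbrenner, van den Dries, van der Hoeven (2017). On numbers, germs, and transseries. arXiv:1711.06936.
- Bhattamishra, Ahuja, Goyal (2020). On the ability and limitations of Transformers to recognize formal languages. *EMNLP*.
- van den Dries, Macintyre, Marker (1997). Logarithmic-exponential power series. *J. London Math. Soc.* 56.
- Ebrahimi, Gelda, Zhang (2020). How can self-attention networks recognize Dyck-n languages? *Findings of EMNLP*.
- Furuya, de Hoop, Peyré (2026). Universality and generalization of causal Transformers across context lengths. arXiv:2609.35055.
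- Grigoriev, Singer, Yao (1995). On computing algebraic functions using logarithms and exponentials. *SIAM J. Comput.* 24.
- Hartmanis, Stearns (1965). On the computational complexity of algorithms. *Trans. AMS* 117.
- Hayakawa, Sato (2024). Theoretical analysis of hierarchical language recognition and generation by Transformers without positional encoding. arXiv:2410.12413.
- Karpinski, Macintyre (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54.
- Kazemnejad et al. (2023). The impact of positional encoding on length generalization in Transformers. *NeurIPS*.
- Khovanskii (1991). *Fewnomials*. AMS.
- Kirby (2010). Exponential algebraicity in exponential fields. *Bull. London Math. Soc.* 42. arXiv:0810.4285.
- Overmars (1983). *The Design of Dynamic Data Structures*. Springer.
- *Position without positional embeddings: a directional mechanism in NoPE Transformers.* arXiv:2612.41896.
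- Saha, Xu, Ye, Yu (2026). On the computational hardness of Transformers. arXiv:2603.11332.
- Sälzer, Köcher, Kozachinskiy, Zetzsche, Lin (2025). The counting power of Transformers. arXiv:2505.11199.
- Weiss, Goldberg, Yahav (2021). Thinking like Transformers. *ICML*.
- Yang et al. (2025). The Transformer cookbook. arXiv:2510.00368.
- Yao, Peng, Papadimitriou, Narasimhan (2021). Self-attention networks can process bounded hierarchical languages. *ACL*.

## A Detailed Preliminaries

A *program* is a finite list of instructions. Each instruction defines a *register*, which holds one vector at every position, in one of the following ways.

- **Lookup:** a fixed function of the current token.
- **Local operation** on earlier registers at the same position: an affine map, ReLU, $\nu$, a scalar times a vector, or the reciprocal of an always positive scalar.
- **Attention** with earlier registers $q,k,q',k',v$: let $J_i$ be the set of $j\le i$ that maximize the *selection score* $\langle q_i',k_j'\rangle$, and return
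$$\frac{\sum_{j\in J_i}e^{\langle q_i,k_j\rangle}v_j}{\sum_{j\in J_i}e^{\langle q_i,k_j\rangle}}.$$

Scores that we do not mention are zero. When both are zero, attention gives the prefix average $\operatorname{avg}(v)$.

On scalars, $\nu$ is the sign function. Programs can therefore compare numbers, take minima and distinguish cases. For $x\ge0$, the expression $\nu(x)/(x+1-\nu(x))$ computes $1/x$ with the convention $1/0=0$. By induction, every register is constant on the initial run.

**Lemma 1 (Compilation).** Suppose a program has $S$ instructions and registers of dimension at most $D$. Then any affine function of its registers at the last position is realized without `<bos>` with $O(S)$ layers and width $O(SD)$. The implied constants are absolute.

*Proof.* Give each register its own coordinates, initially zero. Put the lookups and the constant $1$ in the embedding. A sublayer can be switched off by setting $W_V=0$ or $W_2=0$.

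Let $y$ be an affine function of the current vector. Taking $W_1h=(y,-y,0)$, $\beta=0$ and $\gamma=\sqrt{2/d}\,\mathbf 1$ makes both $[\nu(y)]_+$ and $[-\nu(y)]_+$ available to $W_2$.

Write $\nu(c,x)=(\nu_1(c,x),\nu_2(c,x))$, where $c$ is a scalar. As $\eta\downarrow0$,
$$
\frac{\nu_2(1,\eta x)}{\eta}\to x,\qquad
\nu_2(\eta,x)\to\nu(x),\qquad
\frac{\nu_1(\eta,c)}{\eta}\to\frac1c\quad(c>0),
$$
$$
\frac{\nu_2(1,\eta x)-\nu_2(1+\eta c,\eta x)}{\eta^2}\to c\,x .
$$
The positive part of the first expression gives ReLU. Thus each local operation is a limit of at most two layers. An attention instruction is the limit of one layer with score $\langle q_i,k_j\rangle+\eta^{-1}\langle q_i',k_j'\rangle$.

Fix $N$, so that there are finitely many inputs. For small fixed $\eta$, each of these implementations is continuous at the exact register values, because the argument of $\nu$ is nonzero there. Treat the instructions from last to first. Given the tolerance required after an instruction, choose its $\eta$ so that the error on exact values is below half that tolerance. Continuity then gives a sufficient tolerance before the instruction. ∎

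For an input $a^mu$, give position $m+t$ the *tail index* $t$, and give all run positions the index $0$.

**Lemma 2 (Operations on the tail).** Each of the following is computed at the tail positions by $O(1)$ instructions.

**(a)** The index $t$, the run length $m$, and a flag $g=1$. All three registers are $0$ on the run.

**(b)** *Fetch:* given a scalar $x$, the value of a register $v$ at the index in $\{0,\dots,t\}$ nearest to $x$, provided that index is unique.

**(c)** *Block sum:* given a scalar register $B$ that is nondecreasing along the tail,
$$S_t=\sum_{1\le t'\le t,\ B_{t'}=B_t}e^{\langle q_t,k_{t'}\rangle}v_{t'} .$$

*Proof.* (a) Let $\chi$ be an injective scalar lookup. Then $g=\nu(\operatorname{avg}(\chi^2)-\operatorname{avg}(\chi)^2)$ indicates the tail. The register $\rho=g\cdot\operatorname{avg}(1-g)$ is $0$ on the run and $m/i$ at a position $i>m$. On the tail it equals its prefix maximum only at $i=m+1$. Attention computes that maximum, so we obtain the indicator of position $m+1$. The reciprocal of the average of this indicator is a register $\iota$ that equals $i$ on the tail and $0$ on the run. The required registers are $\iota\rho$ and $\iota-\iota\rho$.

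(b) Use the selection score $2x_it_j-t_j^2$.

(c) At a tail position $i$, the selection score $g_j(B_j-B_i)$ is at most $0$. Equality holds exactly on the run and at tail positions with $B_j=B_i$. Use keys $g_jk_j$ and values $(g_jv_j,1-g_j)$. The result is $(S_t,m)/Z$ for some $Z>0$. Divide by the last coordinate and multiply by $m$. ∎

With constant $B$ and zero scores, (c) gives prefix sums over the tail. With $B_t=t$, it gives the single term $e^{\langle q_t,k_t\rangle}v_t$, and in particular the exponential of a scalar register. For an integer $0\le c\le t$, fetching the index nearest to $c/2-1/4$ gives $\lfloor c/2\rfloor$, and hence the parity of $c$.

The string $\texttt{<bos>}w$ has run length $1$ and tail $w$. So Lemmas 1 and 2 also yield networks with `<bos>`, in which $t$ is the position.

## B Proofs of Theorem 1 and Proposition 1

### B.1 Simulation lemma

**Lemma 3.** Let $T$ have size $(L,d)$, and let $C\ge1$ be an integer. Suppose the tail is divided into intervals, called blocks. Suppose a program provides the first index $B_t$ of the block containing $t$, and an integer $\mu_t\ge1$ that is constant on each block. Then $O(C^2L)$ further instructions of dimension $O(d)$ compute the final vector of $T$ on $\texttt{<bos>}a^{\mu_t}u_{1:t}$ at every $t$ satisfying
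$$C(t-B_t+1)\ge1+\mu_t+t. \tag{1}$$

*Proof.* Fix a block, and number the tokens of the *virtual string* $\texttt{<bos>}a^\mu u$ from $1$. Tail index $t$ owns the virtual positions in $(p_t^-,p_t^+]$, where
$$p_t^-=\min\{C(t-B),\ \mu+t\},\qquad p_t^+=\min\{C(t-B+1),\ \mu+t+1\}.$$
Then $p_B^-=0$, $p_{t+1}^-=p_t^+$ and $1\le p_t^+-p_t^-\le C$. So the block owns an initial segment of the virtual string, in order.

Give each position $C$ slots. Slot $c$ represents virtual position $p=p_t^-+c$. Its flag $f_c$ is $1$ if $p\le p_t^+$, in which case we call it active, and $0$ otherwise. If $p=1$, the token of an active slot is `<bos>`. Otherwise it is the token with tail index $[p-\mu-1]_+\le t$. Its embedding is therefore obtained by a fetch.

Suppose that the vectors $x_c$ in all active slots are the correct inputs to some layer of $T$. For each pair $c,c'$, compute the block sum with
$$\text{query }W_Qx_c,\qquad\text{key }W_Kx_{c'},\qquad\text{value }f_{c'}\cdot(W_Vx_{c'},1).$$
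If $c'>c$, subtract the term of the current position, which Lemma 2(c) also provides. Now add over $c'$. For an active slot $c$, every virtual position up to and including its own is counted exactly once, and no other is counted. We have thus computed the numerator and the denominator of its attention output. The rest of the layer consists of local operations.

Each layer costs $O(C^2)$ instructions. Under (1) we have $p_t^+=\mu+t+1$, so the answer is in slot $p_t^+-p_t^-$. ∎

### B.2 Proof of Theorem 1

Take one block, $\mu=m$ and $C=\lceil1/\delta\rceil+1$. At the last position of an input of length $n$ we have $t\ge\delta n$. Hence $Ct\ge n+t\ge n+1$, which is (1). Apply Lemmas 3 and 1, with the head of $T$. ∎

### B.3 Proof of Proposition 1

We first compute $r=\lfloor\log_2t\rfloor$ and $2^r$. The position with tail index $j\ge0$ can compute $2^j$, using the value $1$ on the run. Put $c_j=\frac43 2^j-\frac12$. The midpoint of $c_{j-1}$ and $c_j$ is $2^j-\frac12$, so the $c_j$ nearest to $t$ is $c_r$. The selection score $2tc_j-c_j^2$ therefore retrieves $(r,2^r)$. We also compute the parity of $r$.

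Given $N$ and $\epsilon$, let $T$ approximate $F$ with `<bos>` within $\epsilon/2$ up to length $N$. Run two copies of Lemma 3, called even and odd, with $C=4K+4$. In each copy, let $\rho$ be the member of $\{r,r+1\}$ with that parity, and set
$$B_t=\max(1,2^{\rho-1}),\qquad \mu_t=\min(m,K2^{\rho+1}).$$
The blocks of a copy are the intervals $2^{\rho-1}\le t<2^{\rho+1}$, and $\mu_t$ is constant on each.

At index $t$, read the copy with $\rho=r$. There $t-B_t+1\ge t/2$ and $1+\mu_t+t\le(2K+2)t$, so (1) holds. Moreover, either $\mu_t=m$ or $m>\mu_t\ge Kt$. In both cases
$$F(a^{\mu_t}u_{1:t})=F(a^mu_{1:t}).$$
The shortened string has length at most $N$, so $T$ is accurate on it.

On the run, use a lookup that returns the final vector of $T$ on $\texttt{<bos>}a$. This is correct because $F(a^m)=F(a)$. Lemma 1, applied with error $\epsilon/2$, completes the proof. ∎

## C Proofs of Theorem 3, Corollary 2 and Proposition 2

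### C.1 Preliminary lemmas

A *circuit* has real inputs, rational constants, and the gates $+$, $-$, $\times$, $1/x$ (with $1/0=0$), $\sqrt{|x|}$ and $\exp$. ReLU and $\nu$ are computed without exponential gates.

**Lemma 4.** Fix a size $(L,d)$, a letter $a$, and a string $u$ of length $s\ge1$. One circuit computes the scalar output $T_\theta(a^mu)$ from the weights $\theta$ and the number $m\ge1$. It has $O_{L,d}(s^2)$ gates, of which at most $2Ls^2$ are exponential.

*Proof.* In every layer, the first $m$ positions hold the same vector $x$. Their attention output is $W_Vx$, which needs no exponential. At position $m+t$, they contribute $m$ times one term to the numerator and the denominator of attention. That position therefore needs $t+1$ exponentials, and $\sum_{t=1}^s(t+1)\le2s^2$. ∎

We use the following bound of Khovanskii (1991). The common real zero set of polynomials of degree at most $4$ in $x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}$ has at most $2^{O(n^2)}$ connected components, whatever the coefficients.

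**Lemma 5.** Let $|u|=s\ge1$. Suppose the indicator of $\mathcal L$ is realized on $a^+u$ without `<bos>` at size $(L,d)$. Then membership of $a^mu$ changes at most $2^{O_{L,d}(s^4)}$ times as $m$ increases.

*Proof.* Fix $\theta$, and let $G(m)$ be the output of the circuit of Lemma 4 for real $m$. Introduce one variable for each gate. A reciprocal gate is described by $x^2y=x$ and $xy^2=y$. A root gate is described by $y^4=x^2$ and $y=z^2$, with a new variable $z$. The other gates are equations already. Finally, $G>\frac12$ is described by $(G-\frac12)z^2=1$, with another new variable.

Hence $\{m\in\mathbb R:G(m)>\frac12\}$ is a projection of a zero set as above in $O_{L,d}(s^2)$ variables. It consists of at most $2^{O_{L,d}(s^4)}$ intervals. The bound does not depend on $\theta$, so we may take $\epsilon=\frac12$ and let $N\to\infty$. ∎

**Lemma 6.** Let $\mathcal L$ be a Boolean combination of context-free languages. There are $K,P\ge1$ such that, for all letters $a$, all nonempty $u$ and all $m\ge K|u|$,
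$$a^mu\in\mathcal L\iff a^{m+P}u\in\mathcal L .$$

*Proof.* By taking maxima of thresholds and common multiples of periods, it suffices to treat one letter and one grammar in Chomsky normal form.

For nonterminals $A,A'$, let $E_{A,A'}=\{j\ge0:A\Rightarrow^*a^jA'\}$. By Parikh's theorem, these finitely many sets are ultimately periodic. Choose a common period $P$ and a common threshold $K_0\ge1$.

In a parse tree of $a^mu$, follow the path from the root to the first leaf of $u$. At most $|u|-1$ subtrees hang to its right. Cutting the path at these steps leaves at most $|u|$ segments. Each segment is a derivation $A\Rightarrow^*a^jA'$, and it can be replaced by any other such derivation with the same $A,A'$. Therefore $\{m:a^mu\in\mathcal L\}$ is a union of sumsets $E_1+\dots+E_\ell$, where $\ell\le|u|$ and each $E_i$ is one of the sets above.

Put $K=K_0+P$, and let $m\ge K|u|$. If $m$ lies in such a sumset, some summand is at least $K_0$ and can be increased by $P$. If $m+P$ lies in it, some summand is at least $K_0+P$ and can be decreased by $P$. ∎

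### C.2 Proof of Theorem 3

Suppose $\mathcal L$ is recognized without `<bos>`. Condition 1 holds because $T(a^m)=T(a)$. Condition 2 follows from Lemma 5, or from condition 1 if $u$ is empty. To recognize $\mathcal L$ with `<bos>`, write the network as a program, give `<bos>` the selection score $-1$ and all other tokens the score $0$, and apply Lemma 1.

Conversely, let $u$ be nonempty. By Lemma 6, membership of $a^mu$ is periodic for $m\ge K|u|$. By condition 2 it is eventually constant, so it is constant on that whole range. Condition 1 covers the empty $u$. Proposition 1 now applies to the indicator of $\mathcal L$. ∎

### C.3 Proof of Corollary 2

Let $\operatorname{top}(w)=-1$ if $w$ is not a prefix of a Dyck word, and let $\operatorname{top}(w)=0$ if $w\in\mathrm{Dyck}_k$. Otherwise, let $\operatorname{top}(w)\in\{1,\dots,k\}$ be the type of the last unmatched bracket.

With `<bos>`, we compute this function by depth matching, as in Yao et al. (2021) and Hayakawa and Sato (2024). A prefix sum gives the depth $D_t$. For an integer query $h$, let $\operatorname{last}(h)$ be the type retrieved by the selection score
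$$h^2-(D_j-h)^2-\mathbf 1[w_j\text{ is not an open bracket}]-\frac1{j+2}.$$
This score is bilinear in available registers. It selects the last open bracket of depth $h$ whenever one exists.

Flag a closed bracket at $t$ unless $D_t\ge0$ and its type is $\operatorname{last}(D_t+1)$. If $w_{1:t-1}$ is a valid prefix, then $t$ is flagged exactly when $w_{1:t}$ is invalid. So a prefix is valid exactly when it contains no flag. For a valid prefix of positive depth, $\operatorname{top}=\operatorname{last}(D_t)$. The size of this program does not depend on $k$.

For $m>|u|$, the value $\operatorname{top}(a^mu)$ does not depend on $m$. Indeed, if $a$ is a closed bracket the value is $-1$, and otherwise $u$ cannot exhaust the run. Let $z=\mathbf 1[\operatorname{top}=0]$. Proposition 1 with $K=2$ realizes $(\operatorname{top},\operatorname{top}^2,z)$ without `<bos>`. This gives recognition.

For generation, use the following logits, which are affine in that triple:

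- $\log\pi_\kappa+z\log r+(1-z)\log q$ for the open bracket of type $\kappa$;
- $\log(1-q)-\lambda(\kappa-\operatorname{top})^2$ for the closed bracket of type $\kappa$;
- $\log(1-r)-\lambda(1-z)$ for `<eos>`.

Replace $\log0$ by $-\lambda$ if it occurs. As $\lambda\to\infty$, the softmax converges to the Dyck process on all valid prefixes.

Parity, the set of binary strings with an odd number of ones, is computed with `<bos>` by a prefix sum and the parity test of Appendix A. Without `<bos>`, Lemma 5 rules it out on the strings $1^m0$. ∎

### C.4 Proof of Proposition 2

The language contains no constant string. For each letter $c$ and each $u$, it contains only finitely many strings $c^mu$. So conditions 1 and 2 hold.

With `<bos>`, prefix sums count both letters and test that no $a$ follows a $b$. Appendix A supplies the parity test and the two exponentials. On the other hand, membership of $a^mb^s$ changes at least $e^{e^s}-2$ times as $m$ increases. For any fixed size, this exceeds the bound of Lemma 5 when $s$ is large. ∎

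## D Proof of Theorem 2

### D.1 Preliminary lemmas

We use two published results.

**Fact 1** (Ax, 1971; Kirby, 2010, Theorem 1.2, Lemma 3.3 and Remark 3.4). The exponentially algebraic real numbers form a countable field $E$ that is closed under $\exp$. If $n\ge1$ and $x_1,\dots,x_n\in\mathbb R$ are $\mathbb Q$-linearly independent modulo $E$, then
$$\operatorname{td}(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})\ge n+1 .$$

Throughout, $\operatorname{td}$ denotes transcendence degree over $E$. The case $n=1$ shows that every real number outside $E$ is transcendental over $E$.

**Fact 2** (van den Dries et al., 1997; see Aschenbrenner et al., 2017, Section 1). The ordered exponential field $\mathbb T$ of transseries is an elementary extension of $(\mathbb R,+,\cdot,<,\exp)$. It is an ordered subfield of a Hahn field $H=\mathbb R[[\mathfrak M]]$ of series $\sum c_{\mathfrak m}\mathfrak m$, where $\mathfrak M$ is an ordered abelian group of monomials. For real $\xi$ and infinitesimal $\varepsilon\in\mathbb T$, one has $e^{\xi+\varepsilon}=e^\xi\sum_n\varepsilon^n/n!$.

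An element of $H$ is *finite* if it is a real number plus an infinitesimal. That real number is its standard part, written $\operatorname{st}$.

The next lemma says that passing to a limit cannot create transcendence. Its proof is modeled on Abhyankar's inequality in valuation theory.

**Lemma 7.** Let a circuit with $p$ inputs and $R$ exponential gates compute $G:\mathbb R^p\to\mathbb R^P$, and let $F$ lie in the closure of $G(\mathbb R^p)$. Then there are reals $\xi_1,\dots,\xi_h$ with $0\le h\le R$, $\mathbb Q$-linearly independent modulo $E$, such that
$$\operatorname{td}(F,\xi,e^\xi)\le p+h .$$

*Proof.* The statement $\forall\epsilon>0\,\exists\theta\,\|G(\theta)-F\|<\epsilon$ transfers to $\mathbb T$. Taking $\epsilon$ infinitesimal gives $\theta\in\mathbb T^p$ with $\operatorname{st}G(\theta)=F$.

Let $V$ be the $\mathbb Q$-span of the arguments of the exponential gates at $\theta$. Let $V_1$ be its subspace of finite elements, and let $V_0=\{x\in V_1:\operatorname{st}x\in E\}$. Choose a basis $x_1,\dots,x_h$ of $V_1$ modulo $V_0$, and a basis $x_1',\dots,x_\ell'$ of $V$ modulo $V_1$. Put $\xi_i=\operatorname{st}x_i$. These numbers are independent modulo $E$, and $h\le R$.

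Let $\mathfrak m_i$ be the leading monomial of $e^{x_i'}$. A nontrivial integer combination of the $x_i'$ is not finite, so its exponential is infinite or infinitesimal. Hence the $\mathfrak m_i$ are multiplicatively independent.

*Step 1: derivations of $H$.* Let $\partial$ be a derivation of $\mathbb R$ that vanishes on $E$, and let $\lambda:\mathfrak M\to(\mathbb R,+)$ be a homomorphism. Define
$$D_{\partial,\lambda}\Big(\sum c_{\mathfrak m}\mathfrak m\Big)=\sum\big(\partial c_{\mathfrak m}+\lambda(\mathfrak m)c_{\mathfrak m}\big)\mathfrak m .$$
Each coefficient of a product, or of the sum of a summable family, is a finite sum. So $D=D_{\partial,\lambda}$ is a derivation of $H$ that commutes with such sums. It does not enlarge supports. Consequently:

- If $x$ is finite, then so is $Dx$, and $\operatorname{st}(Dx)=\partial(\operatorname{st}x)$.
- If $y\neq 0$ has leading term $c\mathfrak m$, then $Dy/y$ is finite, with standard part $\partial c/c+\lambda(\mathfrak m)$.
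- The map $\omega_D(x)=D(e^x)/e^x-Dx$ is $\mathbb Q$-linear and vanishes on $V_0$. The vanishing follows from the series in Fact 2, since $E$ is closed under $\exp$.

*Step 2: independent derivations.* Let $g=\operatorname{td}(F,\xi,e^\xi)$, and choose a transcendence basis $\zeta_1,\dots,\zeta_g$ among these numbers. Each $\zeta_j$ is the standard part of some $\hat\zeta_j$ among the coordinates of $G(\theta)$, the $x_i$ and the $e^{x_i}$.

Since the characteristic is zero, there are derivations $\partial_i$ of $\mathbb R$ over $E$ with $\partial_i\zeta_j=\delta_{ij}$. Since $\mathbb R$ is divisible, there are homomorphisms $\lambda_i$ with $\lambda_i(\mathfrak m_j)=\delta_{ij}$. For each of the $g+\ell$ derivations $D_{\partial_i,0}$ and $D_{0,\lambda_i}$, form the row
$$\big(D\hat\zeta_1,\dots,D\hat\zeta_g,\ De^{x_1'}/e^{x_1'},\dots,De^{x_\ell'}/e^{x_\ell'}\big). \tag{2}$$
The resulting matrix has finite entries and standard part $\begin{pmatrix}I&*\\0&I\end{pmatrix}$, so it is invertible. Thus (2) is nonzero for every nontrivial $H$-linear combination $D$ of these derivations.

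*Step 3: counting.* Suppose $g>p+h$. Then some nontrivial combination $D$ satisfies the $p+h+\ell$ homogeneous linear conditions
$$D\theta_i=0,\qquad\omega_D(x_i)=0,\qquad\omega_D(x_i')=0 .$$
Since $\omega_D$ also vanishes on $V_0$, it vanishes on $V$. By induction through the circuit, $D$ annihilates every gate value. For an exponential gate this uses $\omega_D=0$, and the value of any other gate is algebraic over its arguments.

Hence $D$ annihilates $G(\theta)$, all of $V$, and $e^x$ for all $x\in V$. Then (2) is zero, a contradiction. ∎

### D.2 The network $T^*$

Fix $\tau>0$ outside $E$, and place `<bos>` at position $0$. The first layer is the pseudo positional encoding of Hayakawa and Sato (2024).

- **First layer.** Give `<bos>` the score $\log\tau$ and all other tokens the score $0$. Averaging the indicators of `<bos>` and of its complement gives $(\tau,i)/(\tau+i)$. Normalization then gives $z_i=\tau/\sqrt{\tau^2+i^2}$.
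- **Second layer.** Use the score $z_iz_j$, with the indicator of `<bos>` as the value.
- **Third layer.** Average the result uniformly.

On every string of length $n$, the output is
$$F_n=\frac1{n+1}\Big(1+\sum_{i=1}^n\frac{y_{i0}}{Z_i}\Big),\qquad y_{ij}=e^{z_iz_j},\qquad Z_i=\sum_{j=0}^iy_{ij}.$$

**Lemma 8.** The numbers $z_iz_j$ with $i\ge1$ and $0\le j\le i$ are $\mathbb Q$-linearly independent modulo $E$. The number $\tau$ and the corresponding $y_{ij}$ are algebraically independent over $E$.

*Proof.* The elements $\tau^2+i^2$, for $i\ge1$, are distinct monic irreducibles of the polynomial ring $E[\tau]$. So the square roots of their squarefree products, including the empty product, are linearly independent over $E(\tau)$.

Suppose $\sum c_{ij}z_iz_j\in E$ with rational $c_{ij}$. Since $z_0=1$, this independence gives $c_{ij}=0$ for $j<i$. The remaining sum $\sum_ic_{ii}\tau^2/(\tau^2+i^2)$ is a constant rational function of $\tau$. Its terms have distinct poles, so all $c_{ii}=0$.

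The second claim follows from Fact 1, because every $z_iz_j$ is algebraic over $E(\tau)$. ∎

**Lemma 9.** Let $\Delta\ge1$ be an integer. Suppose $F=(F_\Delta,F_{2\Delta},\dots,F_{(p+1)\Delta})$ lies in the closure of the image of a circuit with $p$ inputs and $R$ exponential gates. Then $R\ge\Delta^2/2$.

*Proof.* Take $\xi_1,\dots,\xi_h$ from Lemma 7. Let $y$ be the list of all $y_{ij}$ with $1\le i\le(p+1)\Delta$ and $0\le j\le i$, and let $M$ be its length.

In the $\mathbb Q$-vector space $\mathbb R/E$, intersect the span of the corresponding $z_iz_j$ with the span of the $\xi_i$. The intersection has some dimension $c\le R$. It has a basis of the form $\sum_{ij}\sigma_{l,ij}z_iz_j$, where $\sigma_1,\dots,\sigma_c\in\mathbb Z^M$ are linearly independent. Each monomial $y^{\sigma_l}$ is algebraic over $E(e^\xi)$.

Consider the lists
$$U=(\tau,y),\qquad U'=(\tau,F,\xi,e^\xi),\qquad W=(\tau,F,y^{\sigma_1},\dots,y^{\sigma_c}).$$
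Lemmas 8 and 7 give $\operatorname{td}U=M+1$ and $\operatorname{td}U'\le p+h+1$. Among the $z_iz_j$ and the $\xi_i$ there are $M+h-c$ numbers independent modulo $E$. So Fact 1 gives $\operatorname{td}(U,U')\ge M+h-c+1$.

The list $W$ is algebraic over both $E(U)$ and $E(U')$. By submodularity of transcendence degree,
$$\operatorname{td}W\le\operatorname{td}U+\operatorname{td}U'-\operatorname{td}(U,U')\le p+c+1 .$$
Thus the $p+1+c$ elements $F_{k\Delta}$ and $y^{\sigma_l}$ are algebraically dependent over $E(\tau)$.

By Lemma 8, $E(\tau)(y)\subset\mathbb R$ is a rational function field in the variables $y$. Put $\nabla=(y_{ij}\,\partial/\partial y_{ij})_{ij}$, so that $\nabla y^{\sigma_l}=y^{\sigma_l}\sigma_l$. The Jacobian criterion gives real numbers $\kappa_k$ and $b_l$, not all zero, with
$$\sum_{k=1}^{p+1}\kappa_k\nabla F_{k\Delta}=\sum_{l=1}^cb_l\sigma_l. \tag{3}$$
The $\sigma_l$ are independent, so some $\kappa_k$ is nonzero. Let $k$ be the largest such index.

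Every coordinate of the right side of (3) lies in the $\mathbb Q$-span of $b_1,\dots,b_c$. For $(k-1)\Delta<i\le k\Delta$ and $1\le j\le i$, the $(i,j)$ coordinate of the left side is
$$-\frac{\kappa_k}{k\Delta+1}\cdot\frac{y_{i0}\,y_{ij}}{Z_i^2}.$$
There are at least $\Delta^2/2$ of these numbers. We claim that they are $\mathbb Q$-linearly independent.

A rational relation among them reads
$$\sum_i y_{i0}Z_i^{-2}\sum_{j\ge1}c_{ij}y_{ij}=0 .$$
Different values of $i$ involve disjoint sets of variables, so each summand is constant. Each summand vanishes at $y_{i0}=0$, so it is zero. Hence all $c_{ij}=0$, which proves the claim.

It follows that $R\ge c\ge\Delta^2/2$. ∎

### D.3 Main proof

Let $p$ be the number of weights of a size-$(L,d)$ network with two input letters and a scalar head. Then
$$p+1=5Ld^2+2Ld+3d+2\le12Ld^2 .$$
Put $\Delta=\lfloor N/(p+1)\rfloor$. We claim that $\Delta\le2s\sqrt{(p+1)L}$. This is clear if $\Delta\le s$.

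If $\Delta>s$, consider the $p+1$ strings $a^{k\Delta-s}b^s$ for $1\le k\le p+1$. By Lemma 4, their outputs are computed from the $p$ weights by one circuit with at most $2(p+1)Ls^2$ exponential gates. By the realization hypothesis, $(F_\Delta,\dots,F_{(p+1)\Delta})$ lies in the closure of the image of this circuit. Lemma 9 gives $\Delta^2/2\le2(p+1)Ls^2$, which is the claim.

Therefore
$$\frac Ns<\frac{(p+1)(\Delta+1)}s\le3(p+1)^{3/2}L^{1/2}\le3\cdot12^{3/2}L^2d^3\le125\,L^2d^3 .\qquad∎$$
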